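\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{The Optimal Time Bound of Exact Knapsack under Adaptive BT Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BT model of Alekhnovich et al.\ describes backtracking and simple
dynamic programming, and charges an algorithm only for the partial
solutions it keeps. For exact adaptive BT algorithms on simple Knapsack
with $n$ items, they proved the width lower bound
$\Omega(2^{0.5n}/\sqrt n)$. Li et al.\ raised the exponent to about
$0.66n$ and asked for the best possible bound, and Li and Liu later
reached about $0.69n$. We show that the answer is $\Theta(2^n/n^{3/4})$.
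The lower bound holds for every capacity $N\ge 4^n$. The upper bound holds
for every capacity, and for Knapsack with arbitrary values. For exact fully
adaptive algorithms and $N\ge4^n$, we prove the width lower bound
$2^n/n^{3/2+\delta}$ for every fixed $\delta>0$ and all large $n$.
\end{abstract}

\section{Introduction}

Exponential lower bounds for NP-hard problems are out of reach for general
algorithms, but they can be proved for particular algorithmic paradigms.
Alekhnovich et al.\ \cite{ABBIMP} defined the BT model for this purpose.
They showed that an adaptive BT algorithm which solves simple Knapsack
exactly needs width $\Omega(2^{n/2}/\sqrt n)$. Li, Liu, Peng, Sun and Zhu
\cite{LLPSZ} obtained $\Omega(2^{(2-\epsilon)n/3}/\sqrt n)$ and asked how
far the bound can be raised. The best previous result known to us is
$\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$, due to Li and Liu \cite{LL}, who
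optimized the parameters of the same construction.

In this paper we settle the question for exact algorithms, up to a constant
factor. We prove the lower bound $\Omega(2^n/n^{3/4})$ for capacities
$N\ge4^n$, and we give an adaptive BT algorithm whose computation tree
always has $O(2^n/n^{3/4})$ nodes. We also show that, for $N\ge 4^n$, the
stronger fully adaptive algorithms need width $2^n/n^{3/2+o(1)}$. So in the
worst case no exact BT algorithm saves more than a polynomial factor over
exhaustive search.

\section{A Review of BT model}

We recall the notions from \cite{ABBIMP} that we need, and then state the
probability estimates used in the proofs.

\subsection{Algorithms and computation trees}

Let $\mathcal D$ be the set of all possible items. An instance consists of
$n$ items, each of which must be accepted or rejected. A BT algorithm
builds a \emph{computation tree}. A node at depth $k$ is a sequence of $k$
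items of the instance, with a decision for each; we call these items
\emph{read}. At such a node, an \emph{ordering function} of the node gives
a total order of $\mathcal D$, and the first unread item of the instance in
this order is read next. A \emph{choice function} of the node and the new
item then says which of the two decisions (possibly both or neither)
produce children. Both functions are arbitrary, and evaluating them is
free. They may depend on $n$ and on the capacity of the knapsack.

An algorithm of this general form is \emph{fully adaptive}. It is
\emph{adaptive} if its orderings depend on the items read but not on the
decisions. In that case all nodes of one level have read the same items.
The algorithm is \emph{exact} if, on every instance, some node at depth $n$
is an optimal solution. Its \emph{width} is the largest number of nodes on
one level, and its \emph{time} is the number of nodes in the tree, both in
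the worst case. We prove lower bounds on width and an upper bound on time,
so each bound applies to both measures.

\subsection{The adversary method}

Lower bounds for adaptive algorithms use the following game from
\cite{ABBIMP}. An adversary maintains a finite set of \emph{available}
items, which can only shrink. In each round the algorithm reads the first
available item in its current order. Suppose that it has read a set $P$ of
$k$ items. However we complete $P$ to an instance with items that are still
available, the tree is the same down to depth $k$. A set $Q\subseteq P$ is
\emph{indispensable} if, for some such completion, every optimal solution
meets $P$ exactly in $Q$. An exact algorithm must have a node at depth $k$
for each indispensable set.

\subsection{Estimates for random sums}

For a set $P$ of items, $s(P)$ denotes its total weight, and $Z(P)$ denotes
the weight of a uniformly random subset of $P$. Thus $\E Z(P)=s(P)/2$. We
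write $\Phi$ for the standard normal distribution function.

\step{Fact A} (Berry--Esseen inequality, and its non-uniform form by
Bikelis \cite{Bik}; see also \cite{Pin}). Let $X$ be a sum of independent
random variables, each within $b$ of its mean, and let $X$ have variance
$\sigma^2>0$. There is an absolute constant $C$ such that for all real $z$,
\[
\bigl|\Pr[X-\E X\le \sigma z]-\Phi(z)\bigr|\le
\frac b\sigma\,\min\Bigl\{1,\frac{C}{1+|z|^3}\Bigr\}.
\]

\step{Fact B} (Erd\H{o}s \cite{Erd}). Let $d_1,\dots,d_k\ge d>0$. With
independent uniform signs, $\sum_i\pm d_i/2$ lies in a given interval of
length $\ell$ with probability $O((1+\ell/d)/\sqrt k)$.

\medskip
Given disjoint pairs of items, we call a pair \emph{split} if the random
subset contains exactly one of its members. Pairs are split independently
with probability $1/2$. Conditioned on which pairs are split, a split pair
whose weights differ by $d$ contributes its average weight $\pm d/2$, and
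these signs are independent and uniform.

\section{Optimal bounds of Knapsack}

We consider the following two problems.

\step{Knapsack Problem.} Given $n$ items with non-negative integer weights
and values, and a positive integer capacity $N$, find a set of items of
weight at most $N$ and of maximum value.

\step{Simple Knapsack Problem.} This is the special case in which every
value equals the corresponding weight.

\medskip
We write $(n,N)$ for the instances with $n$ items and capacity $N$. The
items of an instance carry distinct names from $[n]=\{1,\dots,n\}$, which
the algorithm may use. This only strengthens the lower bounds, and our
algorithm uses names only to break ties. All implied constants are
independent of $n$, $N$ and the instance.

\subsection{Lower bound of adaptive algorithms}

Improving on \cite{ABBIMP,LLPSZ}, Li and Liu obtained the following.

\begin{theorem}[\cite{LL}]
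For every $\epsilon>0$ and $N$ large enough in terms of $n$ and $\epsilon$,
every exact adaptive BT algorithm for simple Knapsack $(n,N)$ has width
$\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$.
\end{theorem}

Our main lower bound is the next theorem.

\begin{theorem}\label{lower}
For $N\ge4^n$, every exact adaptive BT algorithm for simple Knapsack
$(n,N)$ has width $\Omega(2^n/n^{3/4})$.
\end{theorem}

Two ingredients come from \cite{ABBIMP}, and were also used in
\cite{LLPSZ,LL}: the deletion of the set $F(P)$ below, and the completion
of a solution by a pair of items. Those proofs leave a constant fraction of
the items unread. We leave only two. To make this possible, the adversary
keeps the total weight close to $2N$ and forces the weights to spread out.

\step{Proof:} We may assume that $n$ is large. Put $a=2N/n$ and
$r=\lceil n^{3/4}\rceil$. The adversary maintains a set of available
weights, initially the integers in $[a/2,3a/2]$, and offers each of them
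under every unused name. Whenever $P$ is the set of items read so far, it
deletes the weights in
\[
F(P)=\{s(A)-s(B):A,B\subseteq P\}\cup\{N-s(A):A\subseteq P\}.
\]
This set grows with $P$ and has at most $3^n+2^n$ elements. Each new weight
lies outside $F(P)$. By induction, distinct subsets of $P$ have distinct
weights, and no subset has weight $N$.

\step{Step 1. Controlling the total weight.}
When $t\ge r+2$ items are unread, define
\[
\mu_t=\frac{2N-s(P)}t,\qquad h_t=\frac a2\cdot\frac{t-1}{n-1},\qquad
I_t=[\mu_t-h_t,\mu_t+h_t].
\]
The adversary deletes all weights outside $I_t$. Note that
$I_n=[a/2,3a/2]$. If $t>r+2$ and the next weight is $x\in I_t$, then
\[
|\mu_{t-1}-\mu_t|=\frac{|\mu_t-x|}{t-1}\le\frac{h_t}{t-1}=h_t-h_{t-1},
\]
so $I_{t-1}\subseteq I_t$. Let $P_1$ be the set of the first $n-r-2$ items,
and write $I=I_{r+2}=[\mu-h,\mu+h]$. Then $h=\Theta(an^{-1/4})$ and
$h\ge 4^n/n^2$.

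\step{Step 2. Spreading the weights.}
The algorithm next reads a set $P_2$ of $r$ items with weights in $I$.
After each of them, the adversary also deletes all weights within distance
$g=h/(100r)$ of its weight. At any time in Steps 1 and 2, the current
interval has length at least $2h$, and the number of integers deleted from
it is at most
\begin{equation}\label{deleted}
3^n+2^n+r(2g+1)\le h/10 .
\end{equation}
In particular, some weight is always available.

From now on $P=P_1\cup P_2$, so $|P|=n-2$. Put $y_0=N-2\mu$. We have
$s(P_1)=2N-(r+2)\mu$ and $|s(P_2)-r\mu|\le rh$. Hence
\begin{equation}\label{centre}
|y_0-s(P)/2|\le\mu+rh/2=O(a\sqrt n).
\end{equation}

\step{Step 3. Finding indispensable sets.}
We show that every $Q\subseteq P$ with $|s(Q)-y_0|\le h/2$ is
indispensable. Let $z=N-s(Q)$, so that $|z/2-\mu|\le h/4$. The integers
$x\in[z/2-h/2,z/2)$ give at least $h/2-1$ disjoint pairs
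$\{x,z-x\}\subseteq I$. By (\ref{deleted}), some pair consists of two
available weights. Complete the instance with this pair. Together with $Q$,
it has weight $N$.

No other subset has weight $N$. Indeed, a subset of weight $N$ is not
contained in $P$. It cannot contain exactly one of the new items, since the
weight of that item would lie in $F(P)$. If it contains both, its part in
$P$ has weight $s(Q)$ and therefore equals $Q$.

\step{Step 4. Counting them.}
As $P$ has $2^{n-2}$ subsets, it remains to prove
\begin{equation}\label{count}
\Pr\bigl[\,|Z(P_1)+Z(P_2)-y_0|\le h/2\,\bigr]=\Omega(n^{-3/4}).
\end{equation}
Cut $I$ into $100$ intervals of length $h/50$, and let
$p=\lfloor r/200\rfloor$. One of these intervals contains weights
$x_1<\dots<x_{2p}$ of items in $P_2$. Pair $x_i$ with $x_{i+p}$. The
differences $d_i=x_{i+p}-x_i$ satisfy $pg\le d_i\le h/50$, so
$d_i=\Theta(h)$.

Condition on which pairs are split, and on the choices for all items of
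$P_2$ outside the split pairs. Then $Z(P_2)=z_0+D$, where $z_0$ is the
conditional mean and $D$ is the sum of $\pm d_i/2$ over the split pairs.
With probability at least $1/2$, at least $p/2$ pairs are split. Also
$\operatorname{Var}z_0\le\operatorname{Var}Z(P_2)\le ra^2$, so
$|z_0-s(P_2)/2|\le a\sqrt n$ with probability at least $1-r/n$. Thus both
events occur with probability at least $1/3$. Fix such an outcome.

The standard deviation of $D$ is
$\sigma=\Theta(h\sqrt r)=\Theta(an^{1/8})$, and its summands are at most
$h/100$ in absolute value. The normal density exceeds $0.05$ on $[-2,2]$.
So Fact A gives
\begin{equation}\label{fine}
\Pr[\,|D-z|\le h/2\,]\ge 0.05\,\frac h\sigma-0.02\,\frac h\sigma
=0.03\,\frac h\sigma\qquad\text{whenever }|z|\le\sigma .
\end{equation}
The variable $Z(P_1)$ has standard deviation $\sigma_1=\Theta(a\sqrt n)$,
and its summands are within $a$ of their means. By (\ref{centre}), the
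interval $y_0-z_0+[-\sigma,\sigma]$ lies within $O(\sigma_1)$ of
$\E Z(P_1)$. By Fact A, it contains $Z(P_1)$ with probability at least
$\Omega(\sigma/\sigma_1)-2a/\sigma_1=\Omega(\sigma/\sigma_1)$. When it
does, apply (\ref{fine}) with $z=y_0-z_0-Z(P_1)$. The probability in
(\ref{count}) is therefore
\[
\Omega\Bigl(\frac\sigma{\sigma_1}\cdot\frac h\sigma\Bigr)
=\Omega\Bigl(\frac{h}{a\sqrt n}\Bigr)=\Omega(n^{-3/4}).
\]
\done

\subsection{A matching adaptive algorithm}

The factor $n^{3/4}$ in Theorem \ref{lower} cannot be reduced.

\begin{theorem}\label{upper}
For all $n$ and $N$, Knapsack $(n,N)$ has an exact adaptive BT algorithm
whose computation tree has $O(2^n/n^{3/4})$ nodes on every instance.
\end{theorem}

The idea is to force the loss that the adversary accepted in Step 1 above.
The algorithm orders the items so that either the unread weights are
confined to a short interval, or few subsets have weight close to $N$. It
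is guided by a potential function on intervals.

\begin{lemma}\label{potential}
Let $w$ be a probability density on $\mathbb R$. For a bounded closed
interval $J$, write $|J|$ for its length and $w(J)$ for its mass. There is
a function $\Psi$ on such intervals with the following properties.
\begin{enumerate}
\item[(i)] $w(J)^2|J|\le\Psi(J)\le2w(J)^2|J|$.
\item[(ii)] If $J'\subseteq J$, then $\Psi(J')\le\Psi(J)$.
\item[(iii)] For $t\ge2$, shortening $J$ by $|J|/t$ at a suitable end gives
an interval $J'$ with $\Psi(J')\le(1-1/t)^2\Psi(J)$.
\end{enumerate}
\end{lemma}

\step{Proof:} Set $\Psi=0$ on single points. For $J=[L,R]$ with $L<R$ and
for $c\in J$, put
\[
\beta(J,c)=2\max\{w([L,c]),w([c,R])\},\qquad
f(J,c)=\frac{|J|^2}{\max\{c-L,R-c\}},
\]
and let $\Psi(J)=\min_{c\in J}\beta(J,c)^2f(J,c)$. The minimum exists by
continuity. We have $|J|\le f\le2|J|$ and $\beta\ge w(J)$, with
$\beta=w(J)$ when $c$ halves the mass of $J$. This proves (i).

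Let $c$ attain the minimum for $J$, and let $J'\subseteq J$ have positive
length. If $c\notin J'$, then $w(J')\le\beta(J,c)/2$, and (i) gives
\begin{equation}\label{exit}
\Psi(J')\le\tfrac12\,\beta(J,c)^2|J'|\le\frac{|J'|}{2|J|}\,\Psi(J).
\end{equation}
If $c\in J'$, then $\beta(J',c)\le\beta(J,c)$. Also $f(J',c)\le f(J,c)$,
because $(A+B)^2/\max\{A,B\}$ is non-decreasing in each of $A,B\ge0$. This
proves (ii).

For (iii), shorten $J$ at an end nearest to $c$. If $c\in J'$, the
denominator of $f$ is unchanged, so $f(J',c)=(1-1/t)^2f(J,c)$, while
$\beta$ does not increase. Otherwise use (\ref{exit}) and
$(1-1/t)/2\le(1-1/t)^2$.
\done

\step{Proof of Theorem \ref{upper}:} We may assume that $n$ is large. Put
$q=\lfloor n/4\rfloor$, $p=\lceil\sqrt n\rceil$ and
$T=n-2q-4p=\Theta(n)$. Steps 1--3 describe the orderings, Step 4 estimates
the distribution of subset weights, and Step 5 describes the choices.

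\step{Step 1. The heaviest items.}
Read $2q$ items in order of decreasing weight. Let $P_1$ be the first $q$
of them and $P_2$ the next $q$. Let $b$ and $a$ be the largest and the
smallest weight in $P_2$.

From now on the algorithm maintains an interval with integer endpoints that
contains all unread weights, initially $[0,a]$. In each round it specifies
a \emph{rule} that selects one endpoint of every subinterval with integer
endpoints. The rule defines an ordering as follows. List the selected
endpoint of the current interval, remove that integer, and repeat with the
interval that remains. Order the items by the position of their weights in
this list, break ties in a fixed way, and put all other items last. When an
item is read, the new interval is the one of which its weight was the
selected endpoint. No unread weight occurs earlier in the list, so this
interval still contains all unread weights. In short, the instance
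determines a subinterval, and the rule determines which of its endpoints is
read.

If $a=0$, the interval is always a single point, and we can go directly to
Step 5. Assume $a>0$, and let $\tau^2$ be the sum of the squared weights in
$P_2$. Then $\tau\ge b$ and $\tau\ge a\sqrt q$. With
$\kappa(z)=1/(1+z^2)$, define the probability densities
\[
W(y)=\frac1{\pi\tau}\,\E\,\kappa\Bigl(\frac{y-Z(P_1)-s(P_2)/2}\tau\Bigr),
\qquad w(y)=\tfrac12W(N-y/2).
\]
They depend only on $N$ and the items read so far. The inequality
$\kappa(z+d)\le2(1+d^2)\kappa(z)$ implies
\begin{equation}\label{slow}
W(y+d)\le2(1+d^2/\tau^2)\,W(y),
\end{equation}
and the same holds for $w$. All weights in $P_1$ are at least $b$. By Fact
B, $Z(P_1)$ lies in any interval of length $\tau$ with probability
$O(\tau/(b\sqrt n))$. Summing over consecutive intervals of this length, we
get
\begin{equation}\label{height}
b\,W(y)=O(n^{-1/2})\qquad\text{for all }y.
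\end{equation}

\step{Step 2. Steering the total weight.}
Let $\Psi$ be given by Lemma \ref{potential} for the density $w$. Number
the next $T$ rounds $t=T,T-1,\dots,1$, and let $P_3$ be the set of items
read in them. Let $S_t$ be the weight of the items of $P_3$ read before
round $t$. In round $t$, the rule selects from a subinterval $[u,v]$ an
endpoint $x$ that minimizes
\[
\Psi\bigl(S_t+x+[(t-1)u,(t-1)v]\bigr).
\]

Let $[u_t,v_t]$ be the interval after round $t$. Put $\ell_t=v_t-u_t$ and
$J_t=S_t+[tu_t,tv_t]$. For $t\ge2$, the two intervals compared by the rule
at $[u_t,v_t]$ arise by shortening $J_t$ by $|J_t|/t$ at either end, and
the selected one contains $J_{t-1}$. By (ii) and (iii),
$\Psi(J_{t-1})\le(1-1/t)^2\Psi(J_t)$. Since $\Psi(J_T)\le2aT$, we obtain
$\Psi(J_t)\le2at^2/T$. Now (i) gives
\begin{equation}\label{steer}
w(J_t)^2\,\ell_t\le2at/T\qquad(1\le t\le T).
\end{equation}

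Put $S=s(P_3)$, $\lambda=\ell_1$ and $W_0=W(N-S/2)=2w(S)$. We claim that
\begin{equation}\label{key}
\lambda W_0=O(n^{-3/4}).
\end{equation}
Assume $\lambda>0$ and let $t=\lceil\tau/\lambda\rceil$. As
$\lambda\le a\le\tau$, we have $t\le2\tau/\lambda$. If $t>T$, then
$\lambda W_0\le\lambda/\tau<1/T$. Otherwise $J_t$ contains $S$ and has
length at least $t\lambda\ge\tau$. By (\ref{slow}) for $w$, this implies
$w(J_t)\ge\tau w(S)/4$. Substituting into (\ref{steer}) and using
$\ell_t\ge\lambda$, we get
\[
(\lambda\,w(S))^2\le\frac{64a}{T\tau}\le\frac{64}{T\sqrt q}=O(n^{-3/2}).
\]
This proves (\ref{key}).

\step{Step 3. Alternating endpoints.}
Group the last $4p$ rounds into consecutive pairs. In the first round of a
pair the rule always selects the left endpoint, and in the second it always
selects the right endpoint.

Consider a level with $m\le\log_2n$ unread items. Let $[u,v]$ be the
current interval, let $\ell=v-u$, and let $P_4$ be the set of items read so
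far in this step. Then $P_4$ contains at least $p$ complete pairs. Because
the intervals are nested, the two weights in each complete pair differ by
at least $\ell$ and at most $\lambda$.

\step{Step 4. Few subsets have weight near $N$.}
Suppose that $\ell>0$, and put $Y=Z(P_1\cup P_2\cup P_3)$. We show that for
every interval $K\subseteq[N-ma,N]$ of length $\ell$,
\begin{equation}\label{window}
\Pr[Y+Z(P_4)\in K]=O(n^{-3/4}).
\end{equation}

The standard deviation of $Z(P_2)$ is $\tau/2$, and $b\le\tau$. The
non-uniform bound in Fact A gives, for all $y$,
\[
\Pr\bigl[Z(P_2)\in[y,y+b]\bigr]
=O\Bigl(\frac b\tau\,\kappa\Bigl(\frac{y-s(P_2)/2}\tau\Bigr)\Bigr).
\]
Averaging over $Z(P_1)$ and $Z(P_3)$ yields
$\Pr[Y\in[y,y+b]]=O(b\,\E W(y-Z(P_3)))$. The variable $Z(P_3)$ has mean
$S/2$ and variance at most $na^2=O(\tau^2)$. So by (\ref{slow}),
\begin{equation}\label{coarse}
\Pr\bigl[Y\in[y,y+b]\bigr]=O(bW_0)\qquad\text{when }|y-N|=O(\tau).
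\end{equation}

Let $k=2\lfloor p/8\rfloor=\Theta(\sqrt n)$. By Hoeffding's inequality, at
least $k$ of the first $p$ pairs in $P_4$ are split, except with
probability at most $e^{-p/8}=o(1/n)$. Assume that this happens. Condition
on which pairs are split, and on all choices in $P_4$ outside the first $k$
split pairs. Then $Z(P_4)=z_0+D$, where $z_0$ is a constant and
$D=\sum_{i=1}^k\pm d_i/2$ with $\ell\le d_i\le\lambda$. For every $z$,
\begin{equation}\label{tail}
\Pr[\,|D-z|\le\ell/2\,]
=O\Bigl(\frac1{\sqrt k}\,\kappa\Bigl(\frac z{\lambda\sqrt k}\Bigr)\Bigr).
\end{equation}
For $|z|\le\lambda\sqrt k$ this is Fact B. For larger $|z|$, divide $D$
into two sums of $k/2$ terms. The event in (\ref{tail}) forces one of them
to be at least $|z|/4$ in absolute value, which by Chebyshev's inequality
has probability $O(k\lambda^2/z^2)$. Given that sum, the other falls in the
required interval with probability $O(1/\sqrt k)$, by Fact B. This proves
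(\ref{tail}).

Since $0\le Z(P_4)\le4pa$, the event in (\ref{window}) requires
$Y\in[N-(m+4p)a,N]$. This range has length $O(\tau)$. Cover it by
consecutive intervals of length $b$. By (\ref{coarse}), each of them
contains $Y$ with probability $O(bW_0)$. Given $Y$, apply (\ref{tail}) with
$z=y_K-z_0-Y$, where $y_K$ is the midpoint of $K$. As $\kappa$ is bounded,
unimodal and integrable, the maxima of $\kappa(z/(\lambda\sqrt k))$ on
these intervals sum to $O(1+\lambda\sqrt k/b)$. So the conditional
probability of the event is
\[
O\Bigl(\frac{bW_0}{\sqrt k}\Bigl(1+\frac{\lambda\sqrt k}b\Bigr)\Bigr)
=O\Bigl(\frac{bW_0}{\sqrt k}+\lambda W_0\Bigr).
\]
Both terms are $O(n^{-3/4})$, by (\ref{height}) and (\ref{key}). This
proves (\ref{window}).

\step{Step 5. Pruning.}
On levels with more than $\log_2n$ unread items, keep all partial
solutions. These levels have $O(2^n/n)$ nodes in total.

Consider a level with $m\le\log_2n$ unread items and current interval
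$[u,v]$. Let $U=\bigcup_{j=1}^m[ju,jv]$. Partition $[0,\infty)$ into
classes: each point of $U$ is a class, and so is each of the at most $m+1$
components of $[0,\infty)\setminus U$. Take both extensions of every node
of the previous level, discard those of weight above $N$, and classify the
others by their remaining capacity. Keep one of maximum value in each
non-empty class, breaking ties in a fixed way. A choice function can do
this, because all nodes of a level have read the same items, so each can
recompute the whole level.

Every non-empty set of unread items has weight in $U$. Hence two partial
solutions in the same class have the same feasible completions. By
induction, each level contains a node that extends to an optimal solution,
so the algorithm is exact.

If $u=v$, the level has at most $2m+1$ nodes. Otherwise $U$ is a union of
at most $m^2$ intervals of length $\ell$ inside $[0,ma]$. By
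(\ref{window}), the level then has at most $m+1+O(m^2\,2^{n-m}n^{-3/4})$
nodes. Since $\sum_m m^22^{-m}$ converges, the tree has $O(2^n/n^{3/4})$
nodes.
\done

\subsection{Lower bound of fully adaptive algorithms}

When different branches use different orderings, the adversary method no
longer applies. Alekhnovich et al.\ \cite{ABBIMP} handled this case for SAT
by using random instances with a unique solution, and their journal version
derives an exponential bound for Knapsack by a reduction. We also use
random instances with a unique solution, but count directly for Knapsack.

\begin{theorem}\label{fully}
For every $\delta>0$ there is $n_0$ such that, for $n\ge n_0$ and
$N\ge4^n$, every exact fully adaptive BT algorithm for simple Knapsack
$(n,N)$ has width at least $2^n/n^{3/2+\delta}$.
\end{theorem}

\step{Proof:} Fix an integer $j\ge2$ with
$\eta=2/(j-1)<\min\{\delta,1\}$. Implied constants may depend on $j$. Put
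$\epsilon=n^{-1-\eta}$ and $M=\lfloor4N/n\rfloor$. We consider the
instances $x\in[M]^n$, where $x_i$ is the weight of the item named $i$. For
$A\subseteq[n]$, write $x(A)=\sum_{i\in A}x_i$. Let $G$ be the set of pairs
$(x,A)$ such that $A$ is the only set with $x(A)=N$.

\step{Step 1. Many instances have a unique solution.}
At least $3/4$ of all sets $A$ satisfy $\bigl||A|-n/2\bigr|\le\sqrt n$. Fix
one of them and choose $x$ uniformly. Then $x(A)$ has mean $N+O(M\sqrt n)$
and standard deviation $\Theta(M\sqrt n)$. Its distribution is symmetric
and unimodal, being a convolution of uniform distributions on $[M]$.
Consider the interval of length $M\sqrt n$ that starts at $N$ and leads
away from the mean. By Fact A it has probability $\Omega(1)$, and no point
in it is more likely than $N$. Hence $\Pr[x(A)=N]=\Omega(1/(M\sqrt n))$.

For non-empty $A'\ne A$, the equations $x(A)=N$ and $x(A')=N$ are linearly
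independent, so they hold together with probability at most $M^{-2}$. Since
$2^nM^{-2}=o(1/(M\sqrt n))$, we conclude that
\[
|G|=\Omega(2^nM^{n-1}/\sqrt n).
\]

\step{Step 2. Some unread weight can usually be varied.}
For $(x,A)\in G$, the tree of $x$ contains the path that accepts exactly
$A$. Note that $|A|\ge N/M\ge n/4>j$. Let $\nu$ be the first node on this
path at which exactly $j$ members of $A$ are unread, and let $R$ be the set
of these members.

For a name $i$ unread at $\nu$, let $X_i(\nu)$ be the set of weights
$y\in[M]$ such that, in every ordering used above $\nu$, the item with name
$i$ and weight $y$ comes after the item that was read. This set depends
only on $\nu$ and $i$, and it contains $x_i$. If we replace $x_i$ by any
element of $X_i(\nu)$, the algorithm reads the same items and makes the
same choices along the path to $\nu$. So $\nu$ remains in the tree.

Call $(x,A)$ \emph{bad} if $|X_i(\nu)|\le\epsilon M$ for all $i\in R$. The
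sets $A$ and $R$ and the weights outside $R$ determine $\nu$. Indeed, no
member of $R$ is read on the way to $\nu$, so we find $\nu$ by following
the orderings on the other items, with decisions given by $A$, until all of
$A\setminus R$ has been read. For a bad pair there are then at most
$(\epsilon M)^{j-1}$ choices for the weights in $R$, since their sum is
known. The number of bad pairs is thus at most
\[
2^n\,n^j\,M^{n-j}(\epsilon M)^{j-1}=2^nM^{n-1}/n\le|G|/2 .
\]

\step{Step 3. Double counting.}
For every pair $(x,A)\in G$ that is not bad, fix $i\in R$ with
$|X_i(\nu)|>\epsilon M$. Replace $x_i$ by each element of $X_i(\nu)$ in
turn. This produces more than $\epsilon M$ tuples $(x',\nu,R,i)$ in which
$\nu$ is a node of the tree of $x'$. A tuple determines $(x,A)$: the set
$A$ consists of $R$ and the items accepted at $\nu$, and $x_i$ is recovered
from $x(A)=N$. So there are at least $\epsilon M|G|/2$ distinct tuples.

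Let $L_m(x')$ be the number of nodes with $m$ unread items in the tree of
$x'$. For such a node there are at most $m^j$ choices of $(R,i)$. Averaging
over the $M^n$ instances, we find an $x'$ with
\[
\sum_m m^jL_m(x')\ge\frac{\epsilon M|G|}{2M^n}
=\Omega(2^n/n^{3/2+\eta}).
\]
Since $L_m(x')\le2^{n-m}$, the terms with $m>3\log_2n$ contribute
$O(2^n(\log n)^j/n^3)$, which is negligible because $\eta<1$. Hence for
some $m$,
\[
L_m(x')=\Omega\Bigl(\frac{2^n}{n^{3/2+\eta}(\log n)^{j+1}}\Bigr).
\]
As $\eta<\delta$, this exceeds $2^n/n^{3/2+\delta}$ for large $n$.
\done

\section{Discussion}

By Theorems \ref{lower} and \ref{upper}, for $N\ge4^n$ the optimal width
and the optimal time of exact adaptive BT algorithms are both
$\Theta(2^n/n^{3/4})$, for Knapsack as well as for simple Knapsack. This
answers the question of \cite{LLPSZ} for exact algorithms. We have not
considered approximation algorithms.

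For exact fully adaptive algorithms and $N\ge4^n$, Theorems \ref{upper} and
\ref{fully} place the optimal width between $2^n/n^{3/2+o(1)}$ and
$O(2^n/n^{3/4})$. The correct power of $n$ in that model remains open.

\end{document}
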